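# A Three-Halves Law for Sparse Phase Retrieval with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A known random reference allows a linear estimator to initialize phase retrieval from Gaussian measurements. We ask what the same side information achieves for Fourier samples, or for the rows of any incoherent matrix. Let the signal be $s$-sparse with norm at most one, and let the reference have amplitude $\sigma$. We give a noise-stable, polynomial-time algorithm that uses $\tilde O(s+s^{3/2}/\sigma)$ measurements. It requires only that the matrix have bounded entries and that its batches of rows be restricted isometries. For random Fourier samples, we prove a matching lower bound against low-degree tests throughout the range $s^{-1/2}\lesssim\sigma\lesssim s^{1/2}$. Thus, when the reference is as strong as the signal, about $s$ measurements determine the signal, the linear estimator needs $s^2$, and the low-degree threshold is $s^{3/2}$.**

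## I. Introduction

### A. Overview

In phase retrieval with *side information*, we estimate a signal $x\in\mathbb F^n$, where $\mathbb F=\mathbb R$ or $\mathbb C$, from

$$y_i=|a_i^*x+b_i|+e_i,\qquad i=1,\dots,m. \tag{1}$$

The rows $a_i^*$ and the reference values $b_i$ are known, and $e_i$ is noise. In holography, $b$ is the reference wave. Throughout, $x$ is $s$-sparse with $\|x\|_2\le1$, and the $b_i$ are independent with mean zero and variance $\sigma^2$.

Asif and Hegde [1] observed that such a reference makes spectral initialization unnecessary. In our normalization, they use the linear estimator

$$\bar x=\frac1{\gamma\sigma^2m}\sum_{i=1}^m y_i^2\,b_i\,a_i, \tag{2}$$

where $\gamma=2$ over $\mathbb R$ and $\gamma=1$ over $\mathbb C$. For Gaussian rows and $\sigma=1$, thresholding $\bar x$ gives constant accuracy from $O(s\log n)$ measurements (see [2]).

The analysis in [1] assumes Gaussian rows. However, its simulations also succeed with Fourier rows, and improve as $\sigma$ grows. Moreover, the unbiasedness of (2) uses no property of the rows except isotropy. This suggests a question: *can the randomness of the side information replace the Gaussianity of the matrix, and at what cost in measurements?*

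### B. Our contributions

We show that it can, and we identify the cost. Our main example is the *Fourier model*

$$a_i^*x=\sum_{j\in\mathbb Z_n}x_je^{-2\pi\mathrm i\omega_ij/n},\qquad b_i=\sigma\beta_i,\qquad e_i=0,$$

with independent uniform frequencies $\omega_i\in\mathbb Z_n$ and independent uniform phases $\beta_i$. Up to logarithmic factors, the picture in this model is as follows.

| Method | Measurements | Where |
|---|---|---|
| Unlimited computation | $s$ suffice | Proposition V.1 |
| Linear estimator (2), in mean square | $s^2/\sigma^2$ are necessary | Section IV-B |
| Lifting and basis pursuit | $s^2$ suffice | Section II |
| **Algorithm 2** | $s+s^{3/2}/\sigma$ **suffice** | Theorem IV.3 |
| **Any low-degree test** | $\min(s^{3/2}/\sigma,\,s^2)$ **are necessary** | Theorem V.2 |

Theorem IV.3 holds for fixed matrices and does not use Fourier structure. It covers random Hadamard rows and every other bounded orthonormal system. Proposition V.3 shows that a polynomial improvement at this level of generality would break the conjectured quadratic barrier for ordinary Gaussian sparse phase retrieval.

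The hard signals are crystals, with about $\sigma\sqrt s$ identical cells and $\sqrt s/\sigma$ atoms per cell. Their energy concentrates in Bragg peaks, where the reference is no stronger than the contribution of one atom of the cell.

Our recovery guarantee holds for each fixed signal, rather than for all signals simultaneously. Our lower bounds concern a restricted class of tests or rest on a conjecture, so they do not unconditionally exclude all efficient algorithms.

## II. Background

Model (1) is also called affine phase retrieval. Gao, Sun, Wang and Xu [3] studied its injectivity. Huang, Sun and Xu [4] proved recovery from $O(s\log(en/s))$ Gaussian measurements by an $\ell_1$ program with a non-convex constraint. Yang, Hong and Wu [5] gave an efficient method for specially designed sparse matrices with $O(s^2\log n)$ rows. If the matrix may be designed freely, nearly linear measurement counts are possible even without a reference [6], [7]. Holographic deconvolution [8] uses a full oversampled diffraction pattern. These results do not cover randomly subsampled Fourier data.

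The best efficient guarantee we know for worst-case signals in the Fourier model follows from a standard fact.

**Fact II.1** ([9, Theorem 12.31]). *Let $A\in\mathbb C^{N\times n}$ have i.i.d. rows $a^*$ with $\mathbb E\,aa^*=I$ and $\|a\|_\infty\le K$. If $N\ge CK^2\epsilon^{-2}s\log^4n$, then with probability at least $1-n^{-\log^3n}$, the order-$s$ restricted isometry constant of $A/\sqrt N$ is at most $\epsilon$.*

Let $\chi$ range over the characters of $\mathbb Z_n$. In the bounded orthonormal system $\{\chi(\omega),\bar\beta\chi(\omega),\beta\chi(\omega)\}$, the function $y^2-\sigma^2$ has at most $s^2+2s$ nonzero coefficients, and these include $\sigma x$. Basis pursuit therefore recovers $x$ from $\tilde O(s^2)$ measurements. Our bound improves on this for $\sigma\gg s^{-1/2}$.

We borrow several ideas:

- Subtracting an estimated nuisance function before correlating is standard in partially linear regression [10], [11].
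- We learn that function by the exponentiated gradient method of Kivinen and Warmuth [12], and Lemma IV.1 is their potential argument.
- The projection step is that of iterative hard thresholding [13].
- Reusing randomness by rounding to a randomly shifted grid is due to Saks and Zhou [14].

For the low-degree method, see [15]. Evidence for the quadratic barrier in Gaussian sparse phase retrieval comes from a variant of planted clique in the noisy case [16], and from low-degree bounds that include the noiseless case [17]. Such bounds do not account for lattice methods, which can exploit noiseless data [18].

## III. Phase retrieval with a learned baseline

Let $z$ be the current estimate and put $h=x-z$. Without noise,

$$y_i^2-|a_i^*z+b_i|^2=\underbrace{a_i^*(xx^*-zz^*)a_i}_{q_i}+2\,\mathrm{Re}(\bar b_i\,a_i^*h). \tag{3}$$

Estimator (2) extracts the last term and treats $q_i$ as noise. For Fourier rows this noise can be very large, so we predict $q_i$ from the earlier measurements and subtract the prediction. The prediction need not be accurate: its error may still be far larger than the term we want.

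Suppose that the entries of every $a_i$ have modulus at most $K$. Let $f_i\in[-1,1]^{4n^2}$ list the numbers

$$\pm K^{-2}\,\mathrm{Re}(\bar a_{ij}a_{ij'}),\qquad \pm K^{-2}\,\mathrm{Im}(\bar a_{ij}a_{ij'}),\qquad 1\le j,j'\le n.$$

Let $H_s$ keep the $s$ entries of a vector that are largest in modulus. We split the $m=TN$ measurements into $T$ batches of size $N$. The method has two parts.

(a) *Linear estimation.* Algorithm 1 uses one batch to halve a given error bound. With $z=0$ and $\rho=1$, it also serves as the initialization.

> **Algorithm 1** Linear estimation with a baseline
>
> **Input:** a batch $(a_i,b_i,y_i)_{i\le N}$, an $s$-sparse estimate $z$, an error bound $\rho$
>
> 1. Set $R\leftarrow6K^2s\rho$. Let $p_1$ be the uniform probability vector of length $4n^2$.
> 2. For $i=1,\dots,N$:
>    - $r_i\leftarrow y_i^2-|a_i^*z+b_i|^2-R\langle p_i,f_i\rangle$;
>    - $p_{i+1}(l)\propto p_i(l)\exp\big(r_if_i(l)/R\big)$, normalized to sum to one.
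> 3. Set $\bar h\leftarrow(\gamma\sigma^2N)^{-1}\sum_ir_ib_ia_i$.
>
> **Output:** $z^+\leftarrow H_s(z+\bar h)$.

(b) *Iterative refinement.* Algorithm 2 passes repeatedly over the same batches and rounds between passes. Let $\theta_0,\theta_1,\dots$ be independent and uniform on $[0,1)$. The rounding map $\mathcal R_\ell$ acts on the real and imaginary part of each coordinate by

$$u\mapsto\Delta_\ell\lfloor u/\Delta_\ell+\theta_\ell\rfloor,\qquad\Delta_\ell=2^{-\ell}/\sqrt{2s}.$$

> **Algorithm 2** Iterative refinement
>
> **Input:** $T$ batches, a number of bits $P\ge T$
>
> 1. Set $z\leftarrow0$.
> 2. For $\ell=0,\dots,P-T$:
>    - $z\leftarrow\mathcal R_\ell(z)$;
>    - for $j=1,\dots,T$, update $z$ by Algorithm 1 on batch $j$ with $\rho=2^{-\ell-j+1}$.
>
> **Output:** $\hat x\leftarrow z$.

The total cost is $O(Pmn^2)$ operations. For Fourier rows, $\bar a_{ij}a_{ij'}$ depends only on $j-j'$. Only $4n$ weights are then needed, and the cost is $O(Pmn)$.

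## IV. Analysis

We write $C$ for absolute constants.

### A. Assumptions

Fix $K\ge1$.

(a) The matrix is fixed, and its entries have modulus at most $K$. Each batch $A\in\mathbb F^{N\times n}$ satisfies
$$\big|N^{-1}\|Av\|_2^2-\|v\|_2^2\big|\le\tfrac1{16}\|v\|_2^2\quad\text{for all $3s$-sparse }v.$$

(b) The $b_i\in\mathbb F$ are independent, with $\mathbb Eb_i=0$, $\mathbb E|b_i|^2=\sigma^2$ and $|b_i|\le K\sigma$. If $\mathbb F=\mathbb C$, then also $\mathbb Eb_i^2=0$.

(c) The signal is fixed and $s$-sparse, with $\|x\|_2\le1$.

(d) The noise is a fixed vector with $\|e\|_\infty\le\tau$. We write $\rho_0=60K^2\tau(1+\sigma+\tau)/\sigma$ for the noise floor.

Assumption (b) gives, for every $u\in\mathbb F$,

$$\mathbb E\big[2\,\mathrm{Re}(\bar b_iu)\,b_i\big]=\gamma\sigma^2u. \tag{4}$$

### B. Linear estimation

We first show why (2) must be modified. In the Fourier model, suppose $s\mid n$, and let $x$ equal $s^{-1/2}$ on the multiples of $n/s$ and zero elsewhere. Then $a_i^*x=\sqrt s\,\mathbf 1[s\mid\omega_i]$. Hence $x^*\bar x$ is an average of $m$ independent terms with mean $1$ and second absolute moment

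$$\sigma^{-2}\,\mathbb E|\sqrt s+b_i|^4=s^2/\sigma^2+4s+\sigma^2.$$

It follows that $\mathbb E|x^*(\bar x-x)|^2\ge s^2/(\sigma^2m)$. Projecting onto the true support would not remove this error.

Now consider Algorithm 1. Fix an $s$-sparse $z$ and a number $\rho\in(0,1]$ with $\|h\|_2\le\rho$. Define

$$g_i=q_i-R\langle p_i,f_i\rangle,\qquad \nu_i=2e_i|a_i^*x+b_i|+e_i^2,\qquad \xi_i=2\,\mathrm{Re}(\bar b_ia_i^*h)+\nu_i .$$

By (1) and (3), $r_i=g_i+\xi_i$. The prediction error $g_i$ depends only on $b_1,\dots,b_{i-1}$, and it obeys a deterministic bound.

**Lemma IV.1.** *For every realization of the reference, $\|g\|_2^2\le\|\xi\|_2^2+2R^2\log(4n^2)$.*

*Proof:* We have $xx^*-zz^*=hx^*+zh^*$ and $\|z\|_2\le2$. The entrywise $\ell_1$ norm of this matrix is therefore at most

$$\|h\|_1(\|x\|_1+\|z\|_1)\le3\sqrt2\,s\rho .$$

Separating real and imaginary parts writes $q_i$ as a fixed combination of the entries of $f_i$, with coefficients of total modulus at most $R$. Every feature occurs with both signs. Hence there is a probability vector $p^\star$ with $q_i=R\langle p^\star,f_i\rangle$ for all $i$.

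Let $\Phi_i=\mathrm{KL}(p^\star\|p_i)$. By Hoeffding's lemma,

$$\begin{aligned}\Phi_i-\Phi_{i+1}&=\frac{r_i}R\langle p^\star,f_i\rangle-\log\sum_lp_i(l)e^{r_if_i(l)/R}\\&\ge\frac{r_ig_i}{R^2}-\frac{r_i^2}{2R^2}=\frac{g_i^2-\xi_i^2}{2R^2}.\end{aligned}$$

Sum over $i$, using $\Phi_1\le\log(4n^2)$ and $\Phi_{N+1}\ge0$. ∎

**Lemma IV.2.** *Assume (a)–(d), and let $z,\rho$ be as above with $\rho\ge\rho_0$. Let $\delta\in(0,1)$ and $\Lambda=\log(4n/\delta)$. If*
$$N\ge CK^8\big(s+s^{3/2}/\sigma\big)\Lambda,$$
*then $\|z^+-x\|_2\le\rho/2$ with probability at least $1-\delta$.*

*Proof:* The idea is that the reference turns the prediction errors into a martingale, whose size is controlled by Lemma IV.1.

By the assumptions and $\rho\ge\rho_0$,

$$\|\nu\|_2\le3K\tau(1+\sigma+\tau)\sqrt N\le\frac{\sigma\rho\sqrt N}{20K},\qquad \|\xi\|_2\le2K\sigma\|Ah\|_2+\|\nu\|_2\le3K\sigma\rho\sqrt N. \tag{5}$$

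Write $\bar h=N^{-1}A^*Ah+w+w'$, where

$$w=\frac1{\gamma\sigma^2N}\sum_i\psi_ia_i,\qquad w'=\frac1{\gamma\sigma^2N}\sum_i\nu_ib_ia_i,$$

$$\psi_i=g_ib_i+2\,\mathrm{Re}(\bar b_ia_i^*h)\,b_i-\gamma\sigma^2a_i^*h .$$

By (4), $\mathbb E[\psi_i\mid b_1,\dots,b_{i-1}]=0$. Moreover,

$$|\psi_i|\le\mu_i:=K\sigma|g_i|+4K^2\sigma^2|a_i^*h|,$$

and $\mu_i$ is determined by $b_1,\dots,b_{i-1}$. Lemma IV.1 and (5) show that, for every realization,

$$\sum_i\mu_i^2\le V:=CK^6\sigma^2\rho^2(\sigma^2N+s^2\Lambda).$$

Fix a coordinate $j$, and let $X_i$ be the real part of $\psi_ia_{ij}$. By Hoeffding's lemma, the partial products of $\exp(\lambda X_i-\lambda^2K^2\mu_i^2/2)$ form a supermartingale. Hence

$$\mathbb E\,e^{\lambda\sum_iX_i}\le e^{\lambda^2K^2V/2}\qquad\text{for all real }\lambda.$$

The same holds for imaginary parts. A Chernoff bound and a union bound give, with probability at least $1-\delta$,

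$$\|w\|_\infty\le\frac{2K\sqrt{V\Lambda}}{\sigma^2N}\le CK^4\rho\left(\sqrt{\frac\Lambda N}+\frac{s\Lambda}{\sigma N}\right)\le\frac\rho{8\sqrt{3s}}. \tag{6}$$

The last step is where $s^{3/2}/\sigma$ enters.

Let $U$ be the union of the supports of $x$, $z$ and $z^+$, so that $|U|\le3s$. The vector $z^+$ is a best $s$-sparse approximation of $(z+\bar h)_U$, and therefore

$$\|z^+-x\|_2\le2\|(\bar h-h)_U\|_2 .$$

We bound the three parts of $\bar h-h$. Assumption (a) gives $\|(N^{-1}A^*Ah-h)_U\|_2\le\rho/16$. Inequality (6) gives $\|w_U\|_2\le\rho/8$. Finally, (a) and (5) give

$$\|w'_U\|_2\le\frac{\sqrt{17N/16}\;K\sigma\|\nu\|_2}{\sigma^2N}\le\frac\rho{16}.$$

Adding the three bounds proves the lemma. ∎

### C. Iterative refinement

Using a fresh batch at every step would make $m$ proportional to the number of bits $P$. Rounding reduces this dependence to a polylogarithmic one.

**Theorem IV.3.** *Assume (a)–(d). Let $\delta\in(0,1)$, and let $P\ge1$ be an integer with $2^{1-P}\ge\rho_0$. Suppose that*

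$$T=\min\Big\{P,\ \Big\lceil\log_2\frac{12sP}\delta\Big\rceil\Big\},\qquad N\ge CK^8\Big(s+\frac{s^{3/2}}\sigma\Big)\log\frac{2nP}\delta .$$

*Then, with probability at least $1-\delta$, Algorithm 2 returns $\hat x$ with $\|\hat x-x\|_2\le2^{-P}$.*

*Proof:* The idea is that rounding erases the dependence of the iterate on the reference.

Define ideal starting points $z_0=0$ and $z_\ell=\mathcal R_\ell(x)$ for $\ell\ge1$. Rounding preserves zeros and moves each real coordinate by at most $\Delta_\ell$. Thus $z_\ell$ is $s$-sparse, is independent of $b$, and satisfies $\|z_\ell-x\|_2\le2^{-\ell}$.

Let $v_\ell$ be the result of the $T$ updates of pass $\ell$ when they start from $z_\ell$. In this ideal pass, the input of each update is independent of the batch that it uses. All error bounds used lie in $[2^{1-P},1]$. Apply Lemma IV.2 with failure probability $\delta/(2P^2)$ to each of the at most $P^2$ updates. With probability at least $1-\delta/2$,

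$$\|v_\ell-x\|_2\le2^{-\ell-T}\qquad\text{for all }0\le\ell\le P-T. \tag{7}$$

If $T=P$, there is only one pass and we are done.

Otherwise, fix $\ell<P-T$. Two reals $u,u'$ are rounded differently by $\mathcal R_{\ell+1}$ with probability at most $|u-u'|/\Delta_{\ell+1}$. The vector $v_\ell$ is independent of $\theta_{\ell+1}$, and $v_\ell-x$ has at most $4s$ nonzero real coordinates. Conditionally on any $v_\ell$ that satisfies its bound in (7),

$$\Pr\big[\mathcal R_{\ell+1}(v_\ell)\ne z_{\ell+1}\big]\le\frac{\sqrt{4s}\;2^{-\ell-T}}{\Delta_{\ell+1}}\le6s\,2^{-T}\le\frac\delta{2P}.$$

Hence, with probability at least $1-\delta$, (7) holds and $\mathcal R_{\ell+1}(v_\ell)=z_{\ell+1}$ for every $\ell<P-T$. On this event, induction shows that the actual passes coincide with the ideal ones. Therefore $\hat x=v_{P-T}$, and (7) finishes the proof. ∎

Fact II.1 supplies Assumption (a) for rows sampled from any bounded orthonormal system. For constant $K$ and noiseless data, we conclude that

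$$m=O\big(s\log^5n+\sigma^{-1}s^{3/2}\log^2n\big)$$

measurements give error at most $2^{-n}$ with probability $1-O(1/n)$.

## V. Lower bounds

We first show that the term $s^{3/2}/\sigma$ is not needed for uniqueness. We then give two forms of evidence that efficient algorithms do need it.

### A. Uniqueness

**Proposition V.1.** *Let $\mathbb F=\mathbb C$ and $e=0$, and let the $b_i$ be independent and uniform on the circle of radius $\sigma>0$. Suppose that one batch satisfies (a) with $N\ge5K^2s$. Then any fixed $s$-sparse $x$ is almost surely the only $s$-sparse vector consistent with that batch.*

*Proof:* Suppose that $x+h$ is another solution, with $h\ne0$ supported on a set $U$ of size at most $2s$. Let $J=\{i:a_i^*h\ne0\}$. Let $E$ be the space of vectors supported on $U$ and annihilated by all rows outside $J$, and let $v_1,\dots,v_d$ be an orthonormal basis of $E$. Then $d\ge1$, and

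$$\tfrac{15}{16}\,dN\le\sum_{i\in J}\sum_{l\le d}|a_i^*v_l|^2\le2sK^2|J|.$$

Hence $|J|>2d$.

Now fix such a pair $(U,J)$. Given $h$ and $i\in J$, the equation $|a_i^*(x+h)+b_i|=|a_i^*x+b_i|$ confines $b_i$ to a line, and so to at most two points of its circle. The admissible tuples $(b_i)_{i\in J}$ therefore form a semialgebraic set of dimension at most $\dim_{\mathbb R}E=2d$. This is a null set in a torus of dimension $|J|$. There are only finitely many pairs $(U,J)$. ∎

### B. Fourier measurements

Fix integers $k\ge1$, $t\ge2$ and $n'\ge t^4$. Put $n=kn'$, and suppose that $\sigma^2\le k/t$. Set

$$\alpha_0=\sigma/\sqrt k,\qquad\alpha=\sqrt{(1-\alpha_0^2)/t},$$

so that $\alpha_0,\alpha\le t^{-1/2}$. Draw independent uniform positions $j_1,\dots,j_t\in\mathbb Z_{n'}$ and independent uniform phases $\epsilon_1,\dots,\epsilon_t$. Define the random crystal

$$x_j=\frac\alpha{\sqrt k}\sum_{u=1}^t\epsilon_u\,\mathbf 1[j\equiv j_u\bmod n'],\qquad j\in\mathbb Z_n.$$

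It is $kt$-sparse. The positions are distinct with probability at least $1-t^{-2}$, and in that case $\frac12\le\|x\|_2^2\le1$.

We use the Fourier model with the frequencies conditioned to be distinct. This conditioning is immaterial when $n\gg m^2$. Call $i$ a *Bragg index* if $k\mid\omega_i$, and write $\omega_i=k\omega_i'$ in that case. Summing over the $k$ cells shows that $y_i=\sigma$ at all other indices, while at a Bragg index

$$\frac{y_i^2}k=\Big|\alpha_0\beta_i+\alpha\sum_{u=1}^t\epsilon_ue^{-2\pi\mathrm i\omega_i'j_u/n'}\Big|^2. \tag{8}$$

Let $\mathbb P$ be the law of $(\omega,b,y)$. Let $\mathbb Q$ be the law obtained by replacing the values (8) with independent standard exponential variables. A *degree-$D$ statistic* is a real function $F(\omega,b,y)\in L^2(\mathbb Q)$ that is a polynomial of degree at most $D$ in $y_1^2,\dots,y_m^2$. Its coefficients may depend arbitrarily on the frequencies and the reference.

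**Theorem V.2.** *Suppose that $m\ge k$ and $\eta:=(4D)^8\sqrt{m/(kt^2)}\le\frac12$, where $D\ge1$. Then every degree-$D$ statistic satisfies*

$$(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le2\eta\,\mathrm{Var}_{\mathbb Q}F .$$

To read this in terms of $s$ and $\sigma$, let $s\ge4$ and $\sigma\le\sqrt s/4$. Take $k=\lceil\sigma\sqrt s\rceil$ and $t=\lfloor s/k\rfloor$. Then $kt\le s$, $\sigma^2\le k/t$, and

$$kt^2\ge\tfrac18\min\big(s^{3/2}/\sigma,\ s^2\big).$$

The dimension $n$ can be taken polynomial in $s$. If $m$ is below this threshold by a sufficiently large polylogarithmic factor, no statistic of degree $\log^2n$ separates the two laws. If it is below by a factor $s^\epsilon$, no statistic of degree $o(s^{\epsilon/16})$ does.

In contrast, any algorithm with recovery error $o(1)$ distinguishes the two laws as $t\to\infty$. Indeed, hold out a slowly growing multiple of $k$ measurements, so that they include a Bragg index with high probability. By Parseval's identity, the estimate predicts the first such magnitude to within $o(\sqrt k)$ with high probability under $\mathbb P$. Under $\mathbb Q$, this happens with probability $o(1)$.

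*Proof of Theorem V.2:* We expand in Laguerre polynomials and then in cumulants. Each term is either small or forces many linear relations among the frequencies.

*Step 1: Orthogonal expansion.* The Laguerre polynomials $L_d$ are orthonormal for the exponential law. For a multi-index $\mathbf d$ supported on Bragg indices, put

$$M_{\mathbf d}=\mathbb E_{\mathbb P}\Big[\prod_iL_{d_i}(y_i^2/k)\,\Big|\,\omega,b\Big],$$

and put $M_{\mathbf d}=0$ otherwise. Expand $F$ in these products conditionally on $(\omega,b)$. The expected sum of squares of its nonconstant coefficients is at most $\mathrm{Var}_{\mathbb Q}F$. By Cauchy–Schwarz, it suffices to prove

$$\sum_{1\le|\mathbf d|\le D}\mathbb E\,M_{\mathbf d}^2\le2\eta. \tag{9}$$

Fix $\mathbf d$ with $r$ nonzero entries and total degree $d\le D$. Condition on these $r$ indices being Bragg indices. Their reduced frequencies $\omega_i'$ are then uniform and distinct in $\mathbb Z_{n'}$. The hypotheses imply $r\le D\le t$. Hence any event has at most twice the probability that it has for independent uniform $\omega_i'$.

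*Step 2: Cumulants.* Fix $(\omega,b)$, and multiply all the sums in (8) by a common independent uniform phase $\epsilon_0$. Jointly in distribution, $y_i^2/k=|W_i|^2$, where

$$W_i=\alpha_0\zeta_{0i}+\alpha\sum_{u=1}^t\zeta_{ui},\qquad\zeta_{0i}=\epsilon_0\beta_i,\qquad\zeta_{ui}=\epsilon_ue^{-2\pi\mathrm i\omega_i'j_u/n'}.$$

The vectors $\zeta_0,\dots,\zeta_t$ are independent and centered, and $\mathbb E|W_i|^2=1$.

The coefficient of $(\lambda\lambda')^{d}$ in $\exp(\lambda W+\lambda'\bar W-\lambda\lambda')$ is $(-1)^dL_d(|W|^2)/d!$. Attach to index $i$ a total of $2d_i$ *legs*, namely $d_i$ copies of $W_i$ and $d_i$ copies of $\bar W_i$. The moment–cumulant formula gives

$$M_{\mathbf d}=\frac{(-1)^d}{\prod_id_i!}\sum_\pi\prod_{B\in\pi}\kappa(B). \tag{10}$$

Here $\kappa(B)$ is the joint cumulant of the legs in $B$. The sum is over partitions of the $2d$ legs with no block of the form $\{W_i,\bar W_i\}$, because the factors $e^{-\lambda_i\lambda_i'}$ cancel exactly those cumulants.

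By independence,

$$\kappa(B)=\alpha_0^{|B|}\kappa_0(B)+t\,\alpha^{|B|}\kappa_1(B),$$

where $\kappa_u$ is the corresponding cumulant of $\zeta_u$. Expand (10) accordingly, labelling each block as a *reference block* or a *signal block*. There are at most $(4d)^{2d}$ labelled partitions.

A joint cumulant of $l$ variables of modulus one has modulus at most $\sum_\pi(|\pi|-1)!\le l^l$. A labelled partition with $c$ signal blocks therefore contributes at most

$$(2d)^{2d}\,t^{c-d}\,\mathbf 1[\mathcal E] \tag{11}$$

in modulus, where $\mathcal E$ is the event that $\kappa_1(B)\ne0$ for all of its signal blocks.

*Step 3: Counting signal blocks.* By phase invariance, $\kappa_1(B)=0$ unless $B$ has equally many conjugated and unconjugated legs. A block $\{W_i,\bar W_{i'}\}$ with $i\ne i'$ also has $\kappa_1=0$, because $\omega_i'\ne\omega_{i'}'$. We may therefore assume that every signal block has at least four legs.

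Call $i$ *light* if $d_i=1$. Write $c=c_0+c_1$, where $c_1$ counts the signal blocks that contain a leg of a light index. Counting the legs of the other indices gives

$$c_0\le\frac12\sum_{i:\,d_i\ge2}d_i\le\min(d-r,\ d/2). \tag{12}$$

We claim that

$$\Pr[\mathcal E]\le2\cdot4^d\,(n')^{-c_1/2}\le2\cdot4^d\,t^{-2c_1}. \tag{13}$$

In each of the $c_1$ blocks $B$, choose a light index $i$ with a leg in $B$, and call it the *pivot*. If $\kappa_1(B)\ne0$, then some subset $B'\subseteq B$ contains exactly one leg of $i$ and satisfies

$$\sum_{\text{legs in }B'}\pm\,\omega'=0\pmod{n'}, \tag{14}$$

where the sign records conjugation. To see this, suppose that no such subset exists. Averaging over $j_1$ shows that every moment over a subset of $B$ with exactly one leg of $i$ vanishes. If both legs are present, they multiply to $1$. Thus all moments over subsets of $B$ are unchanged when $\zeta_{1i}$ is replaced by an independent uniform phase. Since $B$ also contains legs of other indices, its cumulant vanishes by independence.

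There are at most $4^d$ ways to choose the subsets $B'$. Fix one choice. Each pivot has coefficient $\pm1$ in its own equation (14). It occurs in at most one other equation, since it has only two legs.

Repeatedly select an equation and discard the other equation containing its pivot, if one remains. This selects at least $c_1/2$ equations, and no selected pivot occurs in a later selected equation. The selected system is triangular with diagonal entries $\pm1$. Independent uniform frequencies therefore satisfy it with probability at most $(n')^{-c_1/2}$. Together with the factor of two from Step 1, this proves (13).

*Step 4: Summation.* By (13), the $L^2$ norm of (11) is at most $\sqrt2\,2^d(2d)^{2d}t^{c_0-d}$. Sum over labelled partitions with Minkowski's inequality, and use (12). This gives

$$\mathbb E\big[M_{\mathbf d}^2\mid\text{the $r$ indices are Bragg}\big]\le(2^{15}d^8)^d\,t^{-\max(2r,d)}.$$

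The support of $\mathbf d$ can be chosen in at most $m^r$ ways, and it consists of Bragg indices with probability at most $k^{-r}$. The nonzero entries of $\mathbf d$ form one of at most $2^d$ compositions of $d$.

Put $\theta=\sqrt{m/(kt^2)}$. The hypotheses give $1/t\le\theta\le1$, so

$$(m/k)^r\,t^{-\max(2r,d)}=\theta^{2r}\,t^{-\max(0,\,d-2r)}\le\theta^d .$$

The sum in (9) is therefore at most $\sum_{d=1}^D\big((4d)^8\theta\big)^d\le\sum_{d\ge1}\eta^d\le2\eta$. ∎

### C. General incoherent measurements

A similar construction gives a reduction that applies to arbitrary algorithms. Let $k$ be a power of two, and take a $k\times k$ Hadamard matrix that contains the all-ones row $\mathbf 1$. Consider independent measurements with

$$a=u\otimes g,\qquad b\sim\mathcal N(0,\sigma^2),\qquad\sigma^2=k/t, \tag{15}$$

where $u$ is a uniform row of that matrix and $g\sim\mathcal N(0,I_p)$.

These rows are isotropic and have standard Gaussian entries. With high probability, all entries of the matrix and of $b/\sigma$ are bounded by $K=O(\sqrt{\log(mkp)})$. After conditioning on this event and rescaling, Fact II.1 and Theorem IV.3 apply. For $s=kt$, they give recovery from $\tilde O(s^{3/2}/\sigma)=\tilde O(kt^2)$ measurements.

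**Proposition V.3.** *Suppose that an algorithm uses $m$ noiseless measurements (15) and recovers each fixed $kt$-sparse signal of norm at most one, to accuracy $1/(3\sqrt t)$, with probability at least $0.9$. Then each $t$-sparse $z\in\{0,\pm t^{-1/2}\}^{p+1}$ can be recovered up to sign from $\lceil10m/k\rceil+1$ Gaussian magnitudes, without side information. The procedure makes $p+1$ calls to the algorithm and succeeds with probability at least $0.8$.*

*Proof:* Try each coordinate $j$ as a guess for an element of the support of $z$. Consider a correct guess. By the sign symmetry, we may assume that $z_j=t^{-1/2}$. Let $z'$ be $z$ with coordinate $j$ deleted, and put $x=k^{-1/2}\,\mathbf 1\otimes z'$.

To simulate a measurement of $x$, first draw $u$. If $u\ne\mathbf 1$, draw $g$ and $b$ and report $y=|b|$. If $u=\mathbf 1$, take a fresh Gaussian sample $(\tilde g,|\tilde g^{\mathsf T}z|)$. Let $g$ be $\tilde g$ without coordinate $j$, and let $b=\sigma\tilde g_j$. Then

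$$|a^{\mathsf T}x+b|=\sqrt k\,|\tilde g^{\mathsf T}z|,$$

which is known. The simulation has exactly the law (15). By Markov's inequality, it consumes at most $10m/k$ samples with probability at least $0.9$.

When the algorithm succeeds, projecting its output onto $\mathbf 1\otimes\mathbb R^p$ and rounding recovers $z'$, and hence $z$. All guesses can share the same samples. One further sample almost surely rejects every candidate other than $\pm z$. ∎

Consequently, for any fixed $\epsilon>0$, an efficient algorithm for (15) that used $t^{-\epsilon}s^{3/2}/\sigma$ measurements would solve Gaussian $t$-sparse phase retrieval from $O(t^{2-\epsilon})$ measurements. When $\sigma=1$ we have $t=\sqrt s$. Hence the exponent $3/2$ in Theorem IV.3 cannot be lowered unless the conjectured quadratic barrier [16], [17] fails.
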